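# Standard Parameterization Provably Outperforms muP in a Large-Vocabulary Next-Token Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width theory with a fixed output dimension singles out maximal update parameterization (muP). Yet Everett et al. (2024) found that language models do better under standard parameterization with per-layer learning rates, which we call SP-full. We prove that the theoretical ranking reverses in a model whose vocabulary is proportional to its width. The model is a residual MLP of any fixed depth on a lookup embedding. It is trained by full-batch Adam with a clipped softmax cross-entropy, on a random next-token task with many contexts and probabilities within a constant factor of uniform.

We classify the stable parameterizations of this model and determine which of them can beat the unigram predictor in a width-independent number of steps. SP-full can and muP cannot. With uniform bigram contexts, muP needs polynomially many steps. SP-full has a deterministic infinite-width limit, and its hyperparameters transfer over compact search spaces. If the residual branches start small, then for any positive per-layer learning rate constants, some width-independent schedule makes it learn features and beat the unigram loss by a constant. If the vocabulary is also a fraction less than one of the width, the excess loss can be made arbitrarily small.

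## 1. Introduction

A parameterization says how initialization scales and learning rates depend on the width $n$. When the input and output dimensions are fixed, muP is the unique stable choice that updates every layer maximally (Yang & Hu, 2021; Yang & Littwin, 2023). It initializes the readout at scale $1/n$ in place of the standard $1/\sqrt n$. The larger scale would make the logits diverge once the features move.

Everett et al. (2024) questioned the alignment assumption behind this conclusion. They kept the standard readout and gave Adam a learning rate of order $1$ in the embedding and $1/n$ elsewhere. This prescription, SP-full, transferred across widths and outperformed muP in Transformers with up to 26.8B parameters. They traced the difference to the readout initialization. They left open the classification of limits under other alignments, and suggested that the vocabulary size should perhaps be treated as $O(n)$.

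In this paper we take the vocabulary proportional to the width and ask which parameterizations can learn. Table 1 summarizes the answer for our model.

| | Readout scale | Embedding LR | Hidden and readout LR | Stable | Beats unigram in $O(1)$ steps |
|---|---|---|---|---|---|
| muP, mean field | $1/n$ | $1$ | $1/n$ | yes | no |
| Standard, global LR | $1/\sqrt n$ | $1/n$ | $1/n$ | yes | no |
| **SP-full** | $1/\sqrt n$ | $1$ | $1/n$ | **yes** | **yes** |
| "No alignment" rates | either | $1$ | $1/\sqrt n$ | no | not analyzed |

*Table 1: Parameterizations of the model in Section 3.1, with multipliers absorbed into the weights.*

The mechanism has two parts. Token frequencies put a low-rank component in every matrix gradient, so stability limits the matrix learning rates to $1/n$. Context-specific statistics have high rank, and a readout with entries of size $1/n$ cannot express them. Only the initial readout can carry them. Standard initialization provides a random code through which each embedding steers many logits at once, and muP scales this code to zero.

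The hardest step is to show that training finds this solution. Our convergence theorem lets all layers of a deep nonlinear network train together, with no smallness condition on the per-layer learning rate constants or on the distance the weights travel.

## 2. Background

### 2.1 Parameterizations and Optimizers

For Adam with a suitably scaled epsilon, parameter multipliers can be absorbed into the initialization and learning rate. Stability at initialization fixes the embedding and hidden scales. We therefore describe a parameterization by a readout standard deviation $n^{-s}$ and learning rates $n^{-c_l}$. Here $l=1$ is the embedding and $l=L+1$ is the readout.

Both muP and SP-full have $c_1=0$ and $c_l=1$ for $l\ge2$. They have $s=1$ and $s=1/2$ respectively.

### 2.2 Stability and Feature Learning

Write $\|\cdot\|$ for the RMS norm, a superscript $0$ for initial values, and $\Delta$ for the change since initialization. A *routine* is a choice of all width-independent constants, including the number of steps.

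We call a parameterization *stable* if, for every routine, the activations, the logits and the terms
$$\Delta W_l\,z^0_{l-1},\qquad W^0_l\,\Delta z_{l-1},\qquad \Delta W_l\,\Delta z_{l-1}$$
have norms bounded in probability. *Feature learning* means that the last activations move by $\|\Delta z_L\|=\Theta(1)$.

### 2.3 Alignment

Everett et al. define alignment exponents by
$$\|\Delta W_lz^0_{l-1}\|\sim n^{\alpha_l}\|\Delta W_l\|\|z^0_{l-1}\|,\qquad \|W^0_l\Delta z_{l-1}\|\sim n^{\omega_l}\|W^0_l\|\|\Delta z_{l-1}\|.$$
The derivation of muP uses $\alpha_l=1$ and $\omega_{L+1}=1$. SP-full was obtained by assuming $\alpha_l=1$ and $\omega_{L+1}=1/2$. We make no alignment assumption.

## 3. Theoretical Contributions

We prove a loss floor for small readouts, an infinite-width limit for SP-full, a convergence theorem, and a classification. All proofs are in Appendix A.

### 3.1 Model and Notation

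For vectors or matrices, $\langle\cdot,\cdot\rangle$ is the mean of the entrywise products. The norms $\|\cdot\|_p$ are also normalized by the number of entries, and $\|\cdot\|=\|\cdot\|_2$.

**Contexts.** The contexts $x\in\{1,\dots,N\}$ have deterministic frequencies $\pi_x$, with $\pi_{\max}=\max_x\pi_x\to0$ as $n\to\infty$. This includes uniform frequencies and Zipf's law $\pi_x\propto1/x$ with $N\to\infty$. We write $\mathbb E_x=\sum_x\pi_x$ and $\bar y=\mathbb E_xy_x$. When the subscript $x$ is omitted from a family $y=(y_x)$, inner products and norms also average over $x$.

**Task.** The vocabulary has size $V=\nu n$ for a fixed rational $\nu>0$. Let $u_v$ and $\xi_{xv}$ be independent standard Gaussians. Let $\Psi:\mathbb R^2\to[1/K,K]$ be Lipschitz with Gaussian mean one. Token $v$ follows context $x$ with probability $r_{xv}/V$, where
$$\tilde r_{xv}=\Psi(u_v,\xi_{xv}),\qquad r_x=\tilde r_x/\langle\tilde r_x,\mathbf 1\rangle .$$
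Put $\psi(u)=\mathbb E_\xi\Psi(u,\xi)$. We assume that token frequencies vary and that context matters: $\psi$ is not constant, and $\Sigma=\mathbb E(\Psi-\psi)^2>0$. Then
$$I=\mathbb E\big[\Psi\log(\Psi/\psi)\big]>0 .$$

**Network.** For a fixed depth $L$ and $2\le l\le L$,
$$z_1=p+e_x,\qquad h_l=W_lz_{l-1}+b_l,\qquad z_l=z_{l-1}+\phi(h_l),\qquad f=W_{L+1}z_L+b_{L+1}.$$
The embeddings $e_x\in\mathbb R^n$ start as standard Gaussians. The positional vector $p$ is a fixed standard Gaussian, and the biases start at zero. The initial matrices are
$$W^0_l=\sigma_hG_l,\qquad W^0_{L+1}=\sigma n^{1/2-s}G_{L+1},$$
where $\sigma>0$, $\sigma_h\ge0$, and each $G_l$ has i.i.d. $\mathcal N(0,1/n)$ entries. All these variables are independent of each other and of the task.

We assume that $\phi'$ is bounded and Lipschitz, $\phi'(0)\ne0$, and $\phi(h)-h\phi'(h)$ is bounded. GeLU, SiLU, softplus and tanh all qualify.

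**Loss.** Fix any constant $M\ge K^2$ and define
$$\Phi(f)=\max\big\{\langle q,f\rangle-\langle q,\log q\rangle:\ 0\le q\le M,\ \langle q,\mathbf 1\rangle=1\big\},$$
$$\mathcal L=\mathbb E_x\big[\Phi(f_x)-\langle r_x,f_x\rangle+\langle r_x,\log r_x\rangle\big].$$
For $M=\infty$ this would be the usual excess cross-entropy. For finite $M$ the maximizer is $q(f)=\min(M,e^{f-\zeta})$, with $\zeta$ fixed by normalization. Thus $q/V$ is a softmax whose probabilities are clipped at $M/V$.

Optimality of $q$ gives $\langle q-r,f-\log q\rangle\ge0$, so $\mathcal L\ge\langle r,\log(r/q)\rangle\ge0$. In particular, $\mathcal L$ bounds the excess cross-entropy of the model's predictions. The unigram predictor $f=\log\bar r$ has loss
$$I_n=\langle r,\log r\rangle-\langle\bar r,\log\bar r\rangle,$$
the mutual information between context and token.

**Optimizer.** We use full-batch Adam with bias correction, $0\le\beta_1$, $\beta_1^2<\beta_2<1$ and $\epsilon>0$. Layer $l$ has learning rate $\eta_t\gamma_ln^{-c_l}$, and the biases have learning rate $\eta_t\gamma_b$. The schedule $\eta_t\ge0$ is common to all layers. We take $\gamma_1,\gamma_b>0$ and $\gamma_l\ge0$ for $l\ge2$.

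Epsilon follows the scale of the gradient, as specified in Appendix A.1. For uniform $\pi$ this is per-layer epsilon scaling. In general the epsilon for $e_x$ is proportional to $\pi_x$.

### 3.2 A Unigram Floor for Small Readouts

The first result holds however the features were computed.

**Theorem 3.1.** *We have $I_n\to I$ in probability. There is a quantity $\lambda=O_P(n^{-1/2}+\pi_{\max}^{1/2})$, depending only on the task, such that all logits of the form $f_x=Wz_x+b$ with $z_x\in\mathbb R^n$ satisfy*
$$\mathcal L\ \ge\ I_n-\lambda\,n\,\|W\|\,\|z\| .$$
*This also holds for $M=\infty$.*

**Corollary 3.2.** *Suppose $\pi_{\max}=O(1/n)$. Initialize in muP, and let any optimizer move each parameter by at most a constant times its muP learning rate scale per step. After $T_n$ steps the loss is at least $I-o_P(1)$ in each of these cases:*

1. *$T_n=o(n^{1/(2L+2)})$, for the network above;*
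2. *$T_n=o(n^{1/4})$, for the network above with bounded $\phi$;*
3. *$T_n=o(n^{1/2})$, for any architecture whose last activations have bounded RMS norm.*

The corollary covers Adam with any epsilon or batch size, sign descent, and Adam-atan2. Case 3 covers Transformers that end in a LayerNorm without a trainable gain.

### 3.3 The Infinite-Width Limit and Hyperparameter Transfer

Fix $T,\beta_1,\beta_2,\epsilon$, and collect the other hyperparameters in $\kappa=(\sigma,\sigma_h,\gamma,\eta_0,\dots,\eta_{T-1})$. Let $\mathcal L_n(\kappa)$ be the loss of SP-full after $T$ steps.

**Theorem 3.3.** *Under SP-full, the empirical distributions of the activations and logits at every fixed step converge in probability to deterministic laws. There is a deterministic continuous function $\mathcal L_\infty$ such that, for every compact set $\mathcal K$ of hyperparameters,*
$$\sup_{\kappa\in\mathcal K}|\mathcal L_n(\kappa)-\mathcal L_\infty(\kappa)|\to0\quad\text{in probability}.$$
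*Consequently, if $\hat\kappa_m$ minimizes $\mathcal L_m$ over $\mathcal K$, then $\mathcal L_n(\hat\kappa_m)-\min_{\mathcal K}\mathcal L_n\to0$ in probability as $m,n\to\infty$.*

Each gradient involves an unbounded number of contexts, so training is not a finite tensor program. We show that finitely many sampled contexts approximate their combined effect.

### 3.4 Convergence of SP-full

**Theorem 3.4.** *There is $\sigma_0>0$, depending only on $L,\phi,\nu,\Psi,K,M,\sigma$, such that the following holds under SP-full whenever $\sigma_h\le\sigma_0$. Fix any $\gamma,\beta_1,\beta_2,\epsilon$ allowed in Section 3.1.*

1. *If $\nu<1$, then for every $\varepsilon>0$ there is a finite, nonincreasing, width-independent schedule with $\mathcal L_\infty\le\varepsilon$.*
2. *For every $\nu$, there is a finite, nonincreasing, width-independent schedule with*
$$\mathcal L_\infty\le I-\frac{\Sigma}{4(2K+\nu)} .$$
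3. *Whenever $\mathcal L_\infty<I$, the trained network has $\|\Delta z_L\|=\Theta(1)$, logits of bounded RMS norm, and $\omega_{L+1}=1/2$.*

Thus standard parameterization has a stable feature learning limit in this model.

It also follows that muP's best hyperparameters cannot transfer here. At the horizon given by Theorem 3.4, every bounded choice of them has loss at least $I-o_P(1)$, by Theorem 3.1. Multiplying the readout initialization constant by $\sqrt n$, and adjusting epsilon accordingly, gives SP-full and a loss that is lower by a constant.

### 3.5 Classification of Parameterizations

Call a parameterization *contextual* if, for some routine and some $c>0$, its final loss is at most $I-c$ with probability tending to one.

**Theorem 3.5.** *In the model of Section 3.1:*

1. *A parameterization is stable if and only if $s\ge1/2$, $c_1\ge0$, and $c_l\ge1$ for $2\le l\le L+1$.*
2. *A stable parameterization is contextual if and only if $s=1/2$ and $c_1=0$.*
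3. *If $s\ge1/2$, $\sigma_h\le\sigma_0$ and all learning rates are positive, then after the first step $\alpha_l=1$ for $2\le l\le L+1$.*

SP-full is the unique parameterization that meets every stability constraint with equality. It occupies the place that muP has when the output dimension is fixed.

## 4. Related Work

The classification for fixed output dimension is due to Yang & Hu (2021) and Yang & Littwin (2023). Hyperparameter transfer was introduced by Yang et al. (2022), and Hayou (2025) proves learning rate transfer for linear networks in muP.

The idea that a large output dimension changes the natural readout scale is not ours. It follows from the spectral condition of Yang, Simon & Bernstein (2023), and the inequality $\omega_{L+1}\le1/2$ for $V\gtrsim n$ is an operator norm bound. Haas et al. (2025) obtain feature learning in standard parameterization with diverging logits. They also find that transfer for SP-full fails on image data, and point to the output dimension as an explanation.

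Hayou & Liu (2025) compute update sizes for one step of sign descent in a linear model with a large vocabulary. Lauditi et al. (2026) study weight spectra in linear networks with extensive outputs. Kalra & Barkeshli (2026) emphasize the embedding learning rate, in agreement with our condition $c_1=0$. Kosson et al. (2025) and Shigida et al. (2026) measure alignment over long runs. To our knowledge, none of this work proves a loss separation between SP-full and muP or classifies the parameterizations that can learn.

We borrow several tools. Theorem 3.1 uses the duality between trace and operator norms, as in Srebro & Shraibman (2005). The clipped softmax is that of Martins & Kreutzer (2017), with its Fenchel–Young loss (Blondel et al., 2020). The limit combines Yang's (2020) Master Theorem with an argument in the style of propagation of chaos. The convergence proof uses Kashin's (1977) theorem and an approximate form of the Euler identity familiar from homogeneous networks (Lyu & Li, 2020).

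## 5. Limitations

Our positive results require full batches, finite $M$, trainable biases and a lookup embedding. They do not cover attention. Theorem 3.4 needs small initial residual branches, and it gives no explicit bound on the number of steps.

The task is stylized. Its next-token distributions have high entropy, and its contexts share only the token frequencies. As a result, matrix updates act in the limit like context-independent shifts. All context-specific learning passes through the embeddings.

The experiments of Everett et al. run for far more than $\sqrt n$ steps, which gives a muP readout time to grow. We prove a mechanism that produces their ranking of SP-full and muP, and do not predict the size of their measured gap.

## 6. Conclusions and Future Work

In a next-token model with vocabulary proportional to width, the alignment values $\alpha_l=1$ and $\omega_{L+1}=1/2$ can be derived from training. Standard parameterization with per-layer learning rates is then the maximal stable choice, and it learns statistics that muP cannot reach at any fixed horizon. The main open problems are to remove the clipping, to treat heavy-tailed next-token distributions, and to let the horizon grow with the width.

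## Appendix A. Theoretical Details

Limits are in probability, and $[X]$ denotes the deterministic limit of a scalar $X$ as $n\to\infty$. Constants $C_0,c_0>0$ depend only on $L,\phi,\nu,\Psi,K,M,\sigma$. Constants $C$ may also depend on $\sigma_h,\gamma,\beta_1,\beta_2,\epsilon$. Both may change from line to line.

### A.1 Normalized Coordinates and Optimizer Update Rules

Operator norms and adjoints refer to the normalized inner products. A matrix with $m$ rows and $n$ columns has $W^*=(n/m)W^\top$.

Write $W_l=W^0_l+U_l/n$ and $\theta=(e,(U_l),(b_l))$. The inner product on $\theta$ is the sum over these blocks. By Cauchy–Schwarz, $\|U/n\|_{\rm op}\le\|U\|$.

With probability tending to one,
$$\|G_l\|_{\rm op}\le3\ \ (l\le L),\qquad \|G_{L+1}\|_{\rm op}\le2+\nu^{-1/2},\qquad \|p\|,\ \|e^0\|,\ \|z_1^0\|_4\le2 .$$
Deterministic estimates below are made on this event.

The function $q\log q$ is $1/M$-strongly convex on $[0,M]$. Hence $\Phi$ is convex and its gradient $q(f)$ is $M$-Lipschitz. For each context the backward pass is
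$$d_{L+1}=\chi=q(f)-r,\qquad y_L=W_{L+1}^*\chi,\qquad d_l=\phi'(h_l)\,y_l,\qquad y_{l-1}=y_l+W_l^*d_l ,$$
where the product in $d_l$ is entrywise. The entries of $\chi$ are bounded by $M$. The gradient $g(\theta)$ has blocks
$$g_e=y_1,\qquad g_{U_l}=\mathbb E_x\,d_{l,x}z_{l-1,x}^\top,\qquad g_{b_l}=\bar d_l .$$

Adam is applied to these rescaled gradients with the fixed constant $\epsilon$. If $s\ne1/2$, we first multiply the blocks below the readout by $n^{s-1/2}$. Entrywise, the Adam direction is
$$Q_t=\frac{\sum_{j\le t}w_jg_j}{(\sum_{j\le t}w'_jg_j^2)^{1/2}+\epsilon},$$
where $w_j\propto\beta_1^{t-j}$ and $w'_j\propto\beta_2^{t-j}$ each sum to one. Under SP-full,
$$\theta_{t+1}=\theta_t-\eta_t\gamma Q_t ,$$
where $\gamma$ multiplies each block by its constant.

Cauchy–Schwarz gives $|\sum w_jg_j|\le B(\sum w'_jg_j^2)^{1/2}$ with $B^2=(1-\beta_2)^{-1}(1-\beta_1^2/\beta_2)^{-1}$. Therefore, for any two gradient histories,
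$$|Q_t|\le B,\qquad |Q_t(g)-Q_t(g')|\le\frac{2B}{\epsilon}\Big(\sum_jw'_j(g_j-g'_j)^2\Big)^{1/2}.\tag{1}$$
For a constant history, $Q_t$ equals $S(g)=g/(|g|+\epsilon)$.

### A.2 The Unigram Floor

**Proof of Theorem 3.1.** Put $a_x=\tilde r_x-\psi(u)$. Given $u$, its entries are independent, centered and bounded by $K$. Variance computations give
$$\|r-\tilde r\|=O_P(V^{-1/2}),\qquad \|\bar a\|=O_P(\pi_{\max}^{1/2}).$$
Hence $\|\bar r-\psi(u)\|\to0$, and $I_n\to I$ by the law of large numbers.

Define
$$\lambda^2=\sup_{\|w\|=1}\mathbb E_x\langle r_x-\bar r,w\rangle^2 .$$
A second moment is smallest about the mean, so
$$\lambda\le\|r-\tilde r\|+\sup_{\|w\|=1}\big(\mathbb E_x\langle a_x,w\rangle^2\big)^{1/2}.$$

Fix $w$ and $u$. The variables $X_x=\sqrt V\langle a_x,w\rangle$ are independent and sub-Gaussian, with $\mathbb Ee^{X_x^2/4K^2}\le2$. Jensen's inequality gives
$$\mathbb E\exp\Big(\frac{\mathbb E_xX_x^2}{4K^2\pi_{\max}}\Big)\le2^{1/\pi_{\max}} .$$
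So $\mathbb E_xX_x^2\le4K^2(1+3V\pi_{\max})$ except with probability $e^{-3V}$. A union bound over a $\frac12$-net of size $5^V$ proves the bound on $\lambda$.

Taking $q=\bar r$ in the definition of $\Phi$ gives, for all logits,
$$\mathcal L\ge I_n-\langle r-\bar r,f\rangle .\tag{2}$$
The bias does not contribute to the last term. If $W_{:j}$ are the columns of $W$, then
$$\langle r-\bar r,Wz\rangle=\sum_{j=1}^n\mathbb E_x\,z_{xj}\langle r_x-\bar r,W_{:j}\rangle\le\lambda\sum_{j=1}^n(\mathbb E_xz_{xj}^2)^{1/2}\|W_{:j}\|\le\lambda n\|W\|\|z\| .\qquad\square$$

**Proof of Corollary 3.2.** After $T$ steps, each of $n\|W_{L+1}\|$, $\|z_1\|$, $\|b_l\|$ and $\|W_l\|_{\rm op}$ is $O(1+T)$. In the three cases, $\|z_L\|$ is therefore $O((1+T)^L)$, $O(1+T)$ and $O(1)$. Apply Theorem 3.1 with $\lambda=O_P(n^{-1/2})$. $\square$

### A.3 Tensor Programs with Unboundedly Many Contexts

A *program* is a fixed finite computation with the following inputs:

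- the vector $u$ and the vector $p$;
- the data $(e^0_x,\xi_x)$ of finitely many fixed contexts, called *anchors*;
- the data of one variable context, called the *slot*.

Each instruction multiplies a vector by some $G_l$ or $G_l^\top$, or applies a Lipschitz function entrywise to vectors of equal length. Putting each context $x$ in the slot produces a family of vectors.

We use the following case of the Master Theorem (Yang, 2020, Theorem 2.10).

> Consider a fixed computation of this kind on finitely many standard Gaussian vectors in $\mathbb R^m$ and independent $m\times m$ matrices with i.i.d. centered Gaussian entries of variance proportional to $1/m$. For any of its vectors $y^1,\dots,y^k$ there is a deterministic law $\mu$ such that $\frac1m\sum_iF(y^1_i,\dots,y^k_i)\to\int F\,d\mu$ almost surely, for every continuous polynomially bounded $F$.

Since $\nu$ is rational, our vectors and matrices split into a fixed number of blocks of a common size $m$, so the theorem applies. The norm of a program vector is at most a polynomial in the operator norms and input norms. All its moments are therefore bounded uniformly in $n$ and $x$.

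Measure distances by
$$\operatorname{dist}(y,y')=\limsup_n\mathbb E\min(1,\|y-y'\|).$$
A family is *regular* if it is a limit of program families in this distance. A single vector is treated as a family that is constant in $x$. A matrix is *regular* if it is a limit of finite sums $\sum_kw_kw_k'^\top$, where $w_k,w'_k$ are program vectors that do not use the slot. Regular objects have norms bounded in probability, and limits of regular objects are regular.

**Lemma A.1.**

1. *Given finitely many regular families of equal length, let $\hat\mu_x$ be the joint empirical law of their entries at context $x$. There is a deterministic $\mu$ with $\mathbb E_x\mathcal W_2(\hat\mu_x,\mu)^2\to0$, where $\mathcal W_2$ is the Wasserstein distance. In particular, averages of continuous functions of at most quadratic growth have deterministic limits. So do inner products of regular matrices.*
2. *Regular families are closed under multiplication by $G_l$ and $G_l^\top$, and under continuous entrywise maps of at most linear growth. The family $r$ is regular, and $q(f)$ is regular whenever $f$ is.*
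3. *If $y,y'$ are regular families, then $\bar y$ and $\mathbb E_xy_xy_x'^\top$ are regular.*
4. *Regular matrices are closed under linear combinations and bounded Lipschitz entrywise maps.*
5. *If $U$ and $y$ are regular, then $Uy/n$ is regular and $\|U(y-\bar y)/n\|\to0$. The same holds for $U^\top$.*

**Proof.** *Part 1.* For a program and a non-anchor $x$, the Master Theorem and the moment bounds give $\mathbb E\,\mathcal W_2(\hat\mu_x,\mu)^2\to0$. This expectation is the same for all non-anchors, and the anchors have vanishing total weight. This proves the claim for programs.

In general, use $\mathbb E_x\mathcal W_2(\hat\mu_x,\hat\mu'_x)^2\le\|y-y'\|^2$. The limit laws of approximating programs are then Cauchy in $\mathcal W_2$, and their limit is the required $\mu$. For matrices, use $\langle w_1w_2^\top,w_3w_4^\top\rangle=\langle w_1,w_3\rangle\langle w_2,w_4\rangle$ and approximate.

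*Part 2.* Closure under matrix multiplication and Lipschitz maps is immediate. Given a continuous $F$ of linear growth, choose a bounded Lipschitz $\tilde F$ close to $F$ in $L^2(\mu)$. By Part 1, $[\|F(y)-\tilde F(y)\|]=\|F-\tilde F\|_{L^2(\mu)}$. So $F(y)$ is regular. The family $r$ is at distance zero from the program family $\tilde r$.

For $q(f)$, let $\mu$ be the limit law of $f$. Choose a deterministic $\zeta$ with $\int\min(M,e^{t-\zeta})\,\mu(dt)=1$, and put $q'=\min(M,e^{f-\zeta})$. This family is regular. For each $x$, the entries of $q(f_x)-q'_x$ all have the same sign, so
$$\|q(f_x)-q'_x\|_1=|1-\langle q'_x,\mathbf 1\rangle| .$$
By Part 1 this tends to zero on average over $x$. The entries are bounded, so $\|q(f)-q'\|\to0$.

*Part 3.* Since $\|\mathbb E_xy_xy_x'^\top\|\le\|y\|\|y'\|$, we may assume that $y,y'$ come from programs. Condition on $u$, $p$, the matrices and the anchors. The matrices $y_xy_x'^\top$ for non-anchors $x$ are then i.i.d., and their squared norms have bounded expectation.

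Their $\pi$-average tends in mean square to their conditional mean, because $\sum_x\pi_x^2\to0$. Their average over $k$ fixed contexts is within $O(k^{-1/2})$ of the same mean. Declare those $k$ contexts to be new anchors and let $k\to\infty$. The proof for $\bar y$ is identical.

*Part 4.* By the Lipschitz property it suffices to treat finite sums of outer products. The resulting matrix has entries $F(\mathbf w_i,\mathbf w'_j)$, where $F$ is bounded and continuous, and $\mathbf w,\mathbf w'$ are tuples of slot-free program vectors.

The empirical law of the pairs $(\mathbf w_i,\mathbf w'_j)$ converges to a product $\mu\otimes\mu'$. Approximate $F$ in $L^2(\mu\otimes\mu')$ by finite sums of products of bounded Lipschitz functions.

*Part 5.* By approximation and linearity, take $U=ww'^\top$ and a program family $y$. Then $Uy_x/n$ is a fixed multiple of $\langle w',y_x\rangle w$. As in Part 1, there is a constant $c$ with $\mathbb E_x(\langle w',y_x\rangle-c)^2\to0$. Both claims follow. $\square$

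### A.4 The Limit and Its Continuity

Every operation in a training step is Lipschitz on bounded sets, uniformly in $n$, except the product $\phi'(h)y$. For that product, any reference family $\tilde y$ and any $R>0$ give
$$\|\phi'(h)y-\phi'(h')y'\|\le C_0\Big(\|y-\tilde y\|+\|y'-\tilde y\|+R\|h-h'\|+\|(|\tilde y|-R)_+\|\Big).\tag{3}$$
If $\tilde y$ is regular, the limit of the last term tends to zero as $R\to\infty$.

**Proof of Theorem 3.3.** The initial parameters are regular. If $\theta_t$ is regular, Parts 2 and 5 of Lemma A.1 show that the forward and backward families are regular. Part 3 shows that $g_t$ is regular. Parts 2 and 4, with (1), show that $\theta_{t+1}$ is regular. Part 1 now gives the limit laws, and also the limit of
$$\mathcal L=\langle q-r,f\rangle-\langle q,\log q\rangle+\langle r,\log r\rangle .$$

For uniformity, fix $\kappa$. We claim that each computed quantity has the following property. For every $\delta>0$ there is a neighborhood of $\kappa$ such that, with probability tending to one, the quantity differs from its value at $\kappa$ by at most $\delta$ throughout that neighborhood.

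Lipschitz operations preserve this property. The product $\phi'(h)y$ preserves it by (3): take $\tilde y$ from the run at $\kappa$, choose $R$ large, and then shrink the neighborhood. The claim follows by induction.

Applied to the loss, the claim shows that $\mathcal L_\infty$ is continuous. A finite cover of $\mathcal K$ gives uniform convergence. Finally, the transfer error is at most twice the sum of the uniform errors at widths $m$ and $n$. $\square$

**Lemma A.2.** *If a sequence of regular parameters $\theta^{(k)}$ is Cauchy for the seminorm $[\|\cdot\|]$, then so is $g(\theta^{(k)})$.*

**Proof.** Lipschitz operations preserve Cauchy sequences. Suppose that $h^{(k)}$ and $y^{(k)}$ are Cauchy. Apply (3) with $\tilde y=y^{(k_0)}$. Choose $k_0$ large, then $R$ large, and then both indices large. This shows that $\phi'(h^{(k)})y^{(k)}$ is Cauchy. Induct through the forward and backward passes. $\square$

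### A.5 A Width-Independent Schedule

In this section and the next we work under SP-full with $\sigma_h\le1$. The weights may travel far, so a small gradient is not enough. We need it to be small relative to the distance traveled.

**Lemma A.3.** *For every $\rho\in(0,1)$ there is a finite, nonincreasing, width-independent schedule at whose end, for $2\le l\le L+1$, each of*
$$[\|y_1\|_1],\quad[\|\bar d_l\|_1],\quad|[\langle y_1,\Delta e\rangle]|,\quad|[\langle\bar d_l,b_l\rangle]|,\quad[\|(U_l/n)^*d_l\|]$$
*is at most $C\rho$, with $C$ independent of $\rho$.*

**Proof.** *Step 1: the schedule.* Fix $\delta>0$ and put $\eta_{-1}=1$. Let $\eta_t$ be the largest number of the form $2^{-j}\eta_{t-1}$, with integer $j\ge0$, such that
$$[\|g(\theta_t-\eta\gamma Q_t)-g_t\|]\le\delta\qquad\text{for all }0\le\eta\le\eta_t .\tag{4}$$
Such a number exists by Lemma A.2. It is deterministic and independent of $n$.

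We claim that $\sum_t\eta_t=\infty$. Otherwise $(\theta_t)$ is Cauchy by (1), and $\eta_t<\eta_{t-1}$ infinitely often. At each such time, some $\eta\le2\eta_t$ violates the inequality in (4). Insert these trial points into the sequence $(\theta_t)$. The resulting sequence is Cauchy but its gradients are not, contradicting Lemma A.2.

*Step 2: descent.* Put $\tau_t=\sum_{j<t}\eta_j$ and $\mathcal D_t=[\langle g_t,\gamma S(g_t)\rangle]$. Fix $H\ge1$, and let $T'$ be the first time with $\tau_{T'}\ge H$. Then $\tau_{T'}\le H+1$.

By (4), $[\|g_j-g_t\|]\le(t-j)\delta$. Since $w'_j\le\beta_2^{t-j}$, inequality (1) gives
$$[\|Q_t-S(g_t)\|]\le C\delta .\tag{5}$$

Up to time $T'$, the parameters and gradients have norms at most a constant $C_H$ that does not depend on $\delta$. We have
$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)=-\int_0^{\eta_t}\langle g(\theta_t-\eta\gamma Q_t),\gamma Q_t\rangle\,d\eta .$$
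Pass to the limit by bounded convergence. By (4) and (5), after enlarging $C_H$,
$$[\mathcal L(\theta_{t+1})]\le[\mathcal L(\theta_t)]-\eta_t\mathcal D_t+C_H\delta\eta_t .$$
Choose $\delta$ so that $(1+C_H)(H+1)\delta\le1$. The loss is nonnegative, so
$$\sum_{t<T'}\eta_t\mathcal D_t\le[\mathcal L(\theta_0)]+1\le C_0 .\tag{6}$$

*Step 3: distance traveled.* Entrywise, $S(g)^2\le gS(g)/\epsilon$. For $t\le T'$, inequalities (1), (5), (6) and Cauchy–Schwarz give
$$\|\Delta\theta_t\|_\infty\le C\tau_t,\qquad[\|\Delta\theta_t\|]\le C\sum_{j<t}\eta_j\big(\sqrt{\mathcal D_j}+\delta\big)\le C\sqrt{1+\tau_t}.\tag{7}$$
These constants do not depend on $H$.

*Step 4: stopping.* We have $\sum_{t<T'}\eta_t/(1+\tau_t)\ge\log(1+H)$. By (6), some $t<T'$ satisfies $(1+\tau_t)\mathcal D_t\le C_0/\log(1+H)$. Take $H$ so large that this is at most $\rho^2$, and stop at that time.

Let $g$ be one of the blocks $y_1$ or $\bar d_l$, whose learning rate constants are positive. Split $g=g'+g''$, where $g'$ contains the entries of size at most $\epsilon$. Then
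$$\|g'\|^2\le2\epsilon\langle g,S(g)\rangle,\qquad\|g''\|_1\le2\langle g,S(g)\rangle ,$$
and both right sides have limits at most $C\mathcal D_t$. This gives the first two bounds.

For any $w$,
$$|\langle g,w\rangle|\le\|g'\|\|w\|+\|g''\|_1\|w\|_\infty .$$
For $g=\bar d_l$ we also have
$$\|(U_l/n)^*g\|\le\|g'\|\|U_l\|+\|g''\|_1\|U_l\|_\infty .$$
Take $w=\Delta e$ or $w=b_l$ and use (7). Each right side is asymptotically at most
$$C\sqrt{(1+\tau_t)\mathcal D_t}+C\tau_t\mathcal D_t\le C\rho .$$
Finally, Part 5 of Lemma A.1 lets us replace $(U_l/n)^*\bar d_l$ by $(U_l/n)^*d_l$. $\square$

### A.6 Convergence

**Proof of Theorem 3.4.** Work at the end of the schedule in Lemma A.3, and write $A=W^0_{L+1}$.

*The backward pass.* Put $E_l=(U_l/n)^*d_l$, so that $[\|E_l\|]\le C\rho$. Then
$$y_L=A^*\chi+E_{L+1},\qquad y_{l-1}=y_l+\sigma_hG_l^\top\big(\phi'(h_l)y_l\big)+E_l .$$
By induction, for each context and each $l\le L$,
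$$\|y_{l,x}-A^*\chi_x\|\le C_0\sigma_h\|\chi_x\|+C_0\sum_k\|E_{k,x}\| .\tag{8}$$
It follows that
$$[\|y_1\|]\le C,\qquad[\|y_l\|_1]\le C_0\sigma_h[\|\chi\|]+C\rho .\tag{9}$$
For any regular family $w$ with $\|w\|_4\le C_0$ with probability tending to one, Hölder's inequality gives
$$|[\langle y_1,w\rangle]|\le C_0[\|y_1\|_1]^{1/2}[\|y_1\|]^{1/2}\le C\sqrt\rho .\tag{10}$$

*An Euler identity.* The forward and backward recursions give
$$\langle y_l,z_l\rangle-\langle y_{l-1},z_{l-1}\rangle=\langle y_l,\phi(h_l)\rangle-\langle d_l,h_l-b_l\rangle .$$
Also $\langle\chi,f\rangle=\langle y_L,z_L\rangle+\langle\bar\chi,b_{L+1}\rangle$. Summing,
$$\langle\chi,f\rangle=\langle y_1,z_1^0\rangle+\langle y_1,\Delta e\rangle+\sum_{l=2}^{L+1}\langle\bar d_l,b_l\rangle+\sum_{l=2}^L\big\langle y_l,\phi(h_l)-h_l\phi'(h_l)\big\rangle .$$
Bound the first term by (10), the next two by Lemma A.3, and the last by (9). This gives
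$$|[\langle\chi,f\rangle]|\le C_0\sigma_h[\|\chi\|]+C\sqrt\rho .$$
The loss is convex in the logits. So for any regular comparison logits $f^\star$,
$$\mathcal L_\infty\le[\mathcal L(f^\star)]+|[\langle\chi,f^\star\rangle]|+C_0\sigma_h[\|\chi\|]+C\sqrt\rho .\tag{11}$$

*Part 1.* Let $\nu<1$. With probability tending to one,
$$\|A^*w\|_1\ge c_0\|w\|\qquad\text{for all }w\in\mathbb R^V .\tag{12}$$
This is Kashin's theorem, and we recall its proof. For a fixed unit $w$, the vector $A^*w$ has $n$ i.i.d. Gaussian entries of variance $\sigma^2/\nu$. Bounding its density on an $\ell_1$ ball gives $\mathbb P(\|A^*w\|_1\le t)\le(C_0t)^n$.

Take a $\delta$-net of the unit sphere with at most $(3/\delta)^{\nu n}$ points. Let $t$ exceed $\delta$ times our bound on $\|A\|_{\rm op}$ by $\delta$. Since $\nu<1$, the union bound tends to zero for a small constant $\delta$. This proves (12) with $c_0=\delta$.

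Combine (8) and (12), and average over $x$:
$$(c_0-C_0\sigma_h)\,[\mathbb E_x\|\chi_x\|]\le[\|y_1\|_1]+C\rho\le C\rho .$$
Choose $\sigma_0\le c_0/(2C_0)$. Since $\|\chi_x\|\le M$, we obtain $[\|\chi\|]\le C\sqrt\rho$.

Now take $f^\star=\log r$, which has bounded entries and zero loss. Then (11) gives $\mathcal L_\infty\le C\sqrt\rho$. Choose $\rho$ small.

*Part 2.* Write $G=G_{L+1}$ and recall that $a_x=\tilde r_x-\psi(u)$. Set
$$\vartheta=\frac1{2K+\nu},\qquad w_x=\frac\vartheta\sigma G^\top a_x,\qquad f^\star_x=\log\psi(u)+Aw_x .$$
Given the task, $w_x$ has i.i.d. Gaussian entries of bounded variance, so (10) applies to $w$. By (8) and Lemma A.3,
$$|[\langle\chi,f^\star\rangle]|\le|[\langle\bar\chi,\log\psi(u)\rangle]|+|[\langle A^*\chi,w\rangle]|\le C_0\sigma_h+C\sqrt\rho .$$

To compute the loss of $f^\star$, condition on $a_x$ and $G^\top a_x$. The component of $GG^\top a_x$ along $a_x$ is $(1+o_P(1))a_x$. The orthogonal component is an isotropic Gaussian on $a_x^\perp$ with variance $\nu\Sigma+o_P(1)$ in each direction. The entries of $f^\star$ therefore have the limit law of
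$$F=\log\psi+\vartheta(\Psi-\psi)+\vartheta\sqrt{\nu\Sigma}\,Z ,$$
where $Z$ is an independent standard Gaussian.

The limit of $q(f^\star)$ is nonnegative with mean one, so Gibbs' inequality gives $[\mathbb E_x\Phi(f_x^\star)]\le\log\mathbb Ee^F$. Use $e^t\le1+t+t^2$ for $|t|\le1$, together with $\mathbb E\psi=1$ and $\mathbb E[\psi(\Psi-\psi)]=0$. This yields
$$\log\mathbb Ee^F\le\vartheta^2\Sigma\,(K+\nu/2).$$
Also $[\langle r,f^\star\rangle]=\mathbb E[\Psi\log\psi]+\vartheta\Sigma$. Hence
$$[\mathcal L(f^\star)]\le I-\vartheta\Sigma+\vartheta^2\Sigma\,(K+\nu/2)=I-\frac\Sigma{2(2K+\nu)} .$$
By (11), $\mathcal L_\infty$ exceeds this by at most $C_0\sigma_h+C\sqrt\rho$. Choose $\sigma_0$, and then $\rho$, so that each of these two terms is at most $\Sigma/(8(2K+\nu))$.

*Part 3.* If $\mathcal L_\infty<I$, then (2) gives $[\langle r-\bar r,f\rangle]>0$. Decompose
$$f=Az^0_L+A\Delta z_L+U_{L+1}z_L/n+b_{L+1}.$$
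The first term is independent of the task, so its inner product with $r-\bar r$ tends to zero. The last two terms are asymptotically constant in $x$, by Part 5 of Lemma A.1, so their inner products also vanish.

Therefore $[\|A\Delta z_L\|]>0$. Since $\|A\|_{\rm op}$ is bounded, also $[\|\Delta z_L\|]>0$. These limits and $[\|f\|]$ are finite by regularity. Finally, $\|A\|=\Theta(n^{-1/2})$ gives $\omega_{L+1}=1/2$. $\square$

### A.7 Classification

**Proof of Theorem 3.5.** *Part 3.* Work at initialization, with $s\ge1/2$ and $\sigma_h\le1$. Multiply the backward families below the readout by $n^{s-1/2}$, so that $y_L=\sigma G_{L+1}^*\chi$. All the families are regular. For $s>1/2$ this uses $\|f\|\to0$.

We have $\|h_l\|\le C_0\sigma_h$. So $z_l$ is within $C_0\sigma_h$ of $p+e+(l-1)\phi(0)\mathbf 1$, and
$$[\langle p,\bar z_l\rangle]\ge1-C_0\sigma_h .$$

Next, $\bar\chi=\bar q-\psi(u)+o_P(1)$ in norm, and $(\bar q,G_{L+1})$ is independent of $u$. Replacing $u$ by an independent copy $u'$ does not change the law. The triangle inequality then gives
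$$[\|\bar y_L\|_1]\ge\tfrac12\big[\|\sigma G_{L+1}^*(\psi(u)-\psi(u'))\|_1\big]\ge c_0 ,$$
because $\psi$ is not constant. In particular $[\|\bar\chi\|]>0$.

The backward recursion gives $\|y_l-y_L\|\le C_0\sigma_h$ and $\|d_l-\phi'(0)y_L\|_1\le C_0\sigma_h$ for $l\le L$. After decreasing $\sigma_0$ if necessary, the vectors $\bar y_1$, $\bar d_l$ and $\bar z_{l-1}$ all have positive limiting norms, for $2\le l\le L+1$.

Let $g=g_{U_l}$. Part 5 of Lemma A.1, applied to the regular matrix $\bar d_l\bar z_{l-1}^\top$, gives
$$[\langle g,\bar d_l\bar z_{l-1}^\top\rangle]=[\|\bar d_l\|]^2[\|\bar z_{l-1}\|]^2>0 .$$
So $[\|g\|]>0$. The entries of a regular matrix have a deterministic limit law in $\mathcal W_2$, by the approximation arguments in Lemma A.1. Hence $[\langle g,S(g)\rangle]>0$. Since
$$\langle g,S(g)\rangle=\langle d_l,S(g)z_{l-1}/n\rangle\le\|d_l\|\,\|S(g)z_{l-1}/n\| ,$$
the first step has
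$$\|\Delta W_l\|=\Theta(n^{-c_l}),\qquad\|\Delta W_lz^0_{l-1}\|=\Theta(n^{1-c_l}).\tag{13}$$
Thus $\alpha_l=1$.

*Part 1.* Suppose the stated inequalities hold. By (1), all blocks of $\theta$ and all operator norms stay bounded for any fixed number of steps. This gives stability.

Conversely, choose a routine as in Part 3. If $s<1/2$, the initial logits diverge. Otherwise (13) forces $c_l\ge1$ for $l\ge2$. Also $[\|y_1\|]>0$ gives $\|\Delta e\|=\Theta(n^{-c_1})$, which forces $c_1\ge0$.

*Part 2, sufficiency.* Let $s=1/2$ and $c_1=0$. The run is an SP-full run with constants $\gamma_ln^{1-c_l}$ for $l\ge2$. These converge to $\gamma_l$ or to $0$. Apply Theorem 3.4 to the limiting constants, and use the uniform convergence in Theorem 3.3.

*Part 2, necessity of $s=1/2$.* Suppose $s>1/2$. Then $\|W^0_{L+1}z_L\|\to0$, so removing this term from the logits changes the loss by $o_P(1)$. The remaining readout has $n\|\Delta W_{L+1}\|=O(1)$. Theorem 3.1 gives $\mathcal L\ge I-o_P(1)$.

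*Part 2, necessity of $c_1=0$.* Suppose $c_1>0$, so that $\|\Delta e\|\to0$. Fix a routine and $\delta>0$. Each $\Delta W_l$ has bounded Frobenius norm, so it is within operator norm $\delta$ of a matrix of rank $O(\delta^{-2})$. Such matrices, and the bounded biases, have $\delta$-nets of size $e^{O_\delta(n)}$.

The final logits are therefore within $O(\delta)+o_P(1)$ of one of $e^{O_\delta(n)}$ families $f'$ of bounded norm. These families depend only on the initialization.

Condition on the initialization and on $u$. By Hoeffding's inequality, each $\langle a,f'\rangle$ is sub-Gaussian with variance proxy
$$\frac{K^2}{V}\sum_x\pi_x^2\|f'_x\|^2=O(\pi_{\max}/n).$$
Its maximum over the net is thus $O_P(\pi_{\max}^{1/2})=o_P(1)$ for fixed $\delta$. Since $\|r-\bar r-a\|\to0$, inequality (2) gives $\mathcal L\ge I-O(\delta)-o_P(1)$. Let $\delta\to0$. $\square$
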